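# A Dichotomy for Relational Verification of Deterministic Linear Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relational properties, such as determinism or equivalence, compare several program runs. Blatter, Kosmatov, Prevosto and Le Gall verify them on unmodified code by nesting a verification condition generator (VCGen). We determine how far reasoning on unmodified code can go for counted loops that start in an arbitrary state and whose body is deterministic, pointer-free and written in linear integer arithmetic. The input–output function of such a loop either is definable in Presburger arithmetic or, together with addition, defines multiplication. In the first case, linear invariants that may mention initial values let the VCGen prove every valid linear relational property. In the second case, any invariants with which it proves just determinism already define multiplication. We deduce that each such loop has one true lemma about its own runs after which auxiliary loops add no power to first-order induction. The lemma cannot always be omitted. We construct a loop and a Hoare triple that is provable with an auxiliary multiplication loop, but not by first-order induction over addition and the loop's own runs.

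## 1 Introduction

A function contract describes one run of a program, while a *relational property* [2] describes several. Monotonicity compares two runs, and transitivity of a comparison function compares three. Self-composition [1] reduces such a property to a contract for a new program. Blatter et al. [4] avoid this transformation by applying an ordinary VCGen to each run in turn, each in its own memory state.

**Motivation.** Loops raise two questions about this approach. First, the VCGen needs a separate invariant for each run. For which loops can these invariants be written in a decidable logic? Second, the conclusion of [4] anticipates that coupling invariants and properties of loops will replace code transformation. Can statements about the given loop alone prove everything that can be proved by adding new code?

**Example 1 (Motivating Example).** Consider loops that execute one of the following bodies $n$ times.

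```
b1:  if x < y then x := x + 1
b2:  x := x + y
b3:  if x is even then x := x / 2 else x := (3*x + 1) / 2
```

To prove that equal inputs give equal outputs, the VCGen needs an invariant that determines the result of the first run. For `b1`, a linear formula does so. For `b2`, the invariant must express $x+ny$. For `b3`, no useful closed form is known.

Many logics lie strictly between linear and full arithmetic. Addition with $n\mapsto2^n$, for instance, is decidable [23]. One might therefore expect some loops to be too hard for linear arithmetic but within reach of a richer decidable first-order theory. We show that, for arbitrary initial states, no such loop exists. ∎

**Approach.** We study the matrices obtained by following the loop from states far from the boundaries of its guards. If there are finitely many, runs can be described in linear arithmetic until they meet one of finitely many hyperplanes, and we continue by induction on the dimension. If there are infinitely many, we compare a run with slightly perturbed runs. Their differences reveal a family of linear maps that is rich enough to encode all finite sets of numbers.

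**Contributions.** For the deterministic, pointer-free counted loops defined in Section 2, we prove:

- a dichotomy: the input–output function is Presburger-definable or defines multiplication (Theorem 1 and Corollary 1);
- an exact characterization of the loops for which the VCGen, with initial values allowed in invariants, is complete over a decidable first-order extension of linear arithmetic (Theorem 2);
- that one true lemma per loop makes all auxiliary loops unnecessary in first-order inductive proofs (Theorem 3), and that this fails without the lemma (Theorem 4).

**Outline.** Sections 2 and 3 define loops and their relational properties. Section 4 proves the dichotomy. Section 5 applies it to the VCGen, and Section 6 to auxiliary code. Section 7 discusses related work and Section 8 concludes.

## 2 Syntax and Semantics of Linear Loops

### 2.1 Notation for Definability

A relation or function is *Presburger* if it is first-order definable in $(\mathbb Z,+,<)$. A relation $R$ *defines multiplication* if multiplication is first-order definable in $(\mathbb Z,+,<,R)$. For relations on $\mathbb N$, using $(\mathbb N,+)$ gives the same notions.

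Presburger arithmetic is decidable. If $R$ defines multiplication, the theory of $(\mathbb Z,+,<,R)$ is not recursively enumerable. The two properties are therefore exclusive.

We write $\|\cdot\|$ for the maximum norm. A set $Z\subseteq\mathbb Z^d$ has *density zero* if it has $o(X^d)$ points of norm at most $X$.

### 2.2 Commands and Summaries

Variables hold natural numbers. A *linear command* is built from skip, assignments, sequences and conditionals. Its expressions use constants, addition, truncated subtraction, and multiplication and integer division by positive constants. Its guards are Boolean combinations of comparisons. Apart from division, this is a fragment of the language of [4]. A linear command on $d$ variables computes a Presburger function $f:\mathbb N^d\to\mathbb N^d$.

**Definition 1 (Linear Loop).** A *linear loop* is a command
$$c\;\triangleq\;\textbf{while } t>0\textbf{ do }\{\,b;\ t:=t-1\,\},$$
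where $b$ is a linear command in which $t$ does not occur. If $b$ computes $f$, the *summary* of $c$ is
$$F(n,x)=f^n(x)\qquad(n\in\mathbb N,\ x\in\mathbb N^d).$$

There is no restriction on the number of variables or on branching. With a program counter, $b$ can execute one step of any While program over these expressions, including a universal one.

## 3 Relational Properties

**Definition 2 (Relational Property).** A *linear relational property* of $c$, of arity $k$, consists of Presburger assertions $\hat P(s_1,\dots,s_k)$ and $\hat Q(y_1,\dots,y_k)$, where each $s_j=(n_j,x_j)$ is an initial state. It is *valid* if
$$\forall s_1,\dots,s_k.\ \hat P(s_1,\dots,s_k)\Rightarrow\hat Q(F(s_1),\dots,F(s_k)).$$
A *first-order relational property* of $c$ is any first-order sentence over $(\mathbb N,+,F)$.

The second notion allows quantifiers over runs to alternate. *Determinism* is the linear relational property with precondition $s_1=s_2$ and postcondition $y_1=y_2$.

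The VCGen of [4] uses an invariant $I_j(t,x)$ for the $j$-th run. There, an invariant mentions only the current state. We also let it mention the initial states and the results $y_1,\dots,y_{j-1}$ of the runs already treated.

**Definition 3 (Verification Conditions).** Let $H_j\triangleq\hat P(s_1,\dots,s_k)\land\bigwedge_{i<j}I_i(0,y_i)$. The verification conditions are the universal closures of the following formulas, for $1\le j\le k$:
$$H_j\Rightarrow I_j(s_j),\tag{1}$$
$$H_j\land I_j(t+1,x)\Rightarrow I_j(t,f(x)),\tag{2}$$
$$H_{k+1}\Rightarrow\hat Q(y_1,\dots,y_k).\tag{3}$$
The invariants *prove* the property if these conditions are true.

Sequential self-composition leads to the same conditions.

## 4 Definability of Loop Summaries

In this section, $f:\mathbb Z^d\to\mathbb Z^d$ is any Presburger function. Let
$$R=\{(x,f^n(x)):x\in\mathbb Z^d,\ n\ge0\}$$
be its reachability relation, and let $Z$ be the set of points on cycles of $f$ of length greater than one.

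### 4.1 Cells and Thick Words

We use two standard facts [9]. A Presburger set is a Boolean combination of linear inequalities and congruences. A Presburger function is affine, with rational coefficients, on each part of some finite partition into Presburger sets.

Consequently, there are integers $m\ge1$ and $C\ge0$ and nonzero integer linear forms $\ell_1,\dots,\ell_r$ with the following property. A *cell* is a pair $\gamma=(a,\varepsilon)$, where $a$ is a residue class modulo $m\mathbb Z^d$ and $\varepsilon\in\{1,-1\}^r$. On the set
$$X_\gamma=\{x\in a:\ \varepsilon_k\ell_k(x)>C\text{ for all }k\},$$
the function $f$ agrees with an affine map $f_\gamma$, whose matrix we call $M_\gamma$. If $X_\gamma$ is empty, we take the identity. We choose $m$ so that every $mM_\gamma$ is an integer matrix. Then $f_\gamma$ maps the whole class $a$ into $\mathbb Z^d$.

For a word of cells $\gamma_0\cdots\gamma_{L-1}$ with $\gamma_t=(a_t,\varepsilon_t)$, put $A_0=I$ and $A_{t+1}=M_{\gamma_t}A_t$. We call $A_L$ the matrix of the word.

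**Definition 4 (Thick Word).** The word is *thick* if every $M_{\gamma_t}$ is invertible and:

- (T1) some $\xi\in\mathbb R^d$ satisfies $\varepsilon_{t,k}\,\ell_k(A_t\xi)>0$ for all $t<L$ and all $k$;
- (T2) there are $\hat x_0,\dots,\hat x_L\in\mathbb Z^d$ with $\hat x_t\in a_t$ and $\hat x_{t+1}=f_{\gamma_t}(\hat x_t)$ for all $t<L$.

Let $G$ be the set of matrices of thick words.

The empty word is thick, and so is every contiguous subword of a thick word.

### 4.2 Finitely Many Matrices

**Lemma 1 (Acceleration).** If $G$ is finite, there is a set $Y$, consisting of the integer points of finitely many rational affine hyperplanes, such that
$$E=\{(x,f^n(x)):\ n\ge0\text{ and }f^t(x)\notin Y\text{ for all }t<n\}$$
is Presburger.

*Proof.* Let $Y_0$ be the set of $x\in\mathbb Z^d$ with $\ell_k(Ax)=0$ for some $k$ and some $A\in G$. These equations define hyperplanes because each $A$ is invertible.

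*Predicted runs.* For $x\notin Y_0$, define a sequence starting from $x_0=x$ and $A_0=I$. Given $x_t$ and $A_t\in G$, let $\gamma_t$ consist of the residue class of $x_t$ and the signs of the numbers $\ell_k(A_tx)$. Put
$$x_{t+1}=f_{\gamma_t}(x_t),\qquad A_{t+1}=M_{\gamma_t}A_t.$$
If $M_{\gamma_t}$ is singular, the sequence ends at $x_{t+1}$. Otherwise $\gamma_0\cdots\gamma_t$ is thick, with $\xi=x$, so $A_{t+1}\in G$ and we continue.

*Predicted runs are Presburger.* Let $\Delta$ be a common denominator of the matrices in $G$. Classify the points outside $Y_0$ by their residue modulo $m\Delta$ and by the signs of all $\ell_k(Ax)$ with $A\in G$. There are finitely many classes, and each is Presburger.

Two points $x,x'$ of one class produce the same cells. This follows by induction on $t$, since $x_t-x'_t=A_t(x-x')\in m\mathbb Z^d$. Hence $x_t=A_tx+\beta_t$, where $A_t$ and $\beta_t$ depend only on the class.

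Suppose the sequence of a class is infinite. Fix a point of the class, and choose $i<j$ with $A_i=A_j$ and $x_i\equiv x_j\pmod{m\Delta}$. If the first $h$ cells from positions $i$ and $j$ agree, they form a thick word with some matrix $W\in G$. Then
$$A_{j+h}=A_{i+h},\qquad x_{j+h}-x_{i+h}=W(x_j-x_i)\in m\mathbb Z^d,$$
so the next cells agree too. With $\pi=j-i$, it follows that for all $t\ge i$,
$$\gamma_{t+\pi}=\gamma_t,\qquad A_{t+\pi}=A_t,\qquad\beta_{t+\pi}-\beta_t=A_tA_i^{-1}(\beta_j-\beta_i).$$
The last expression is periodic in $t$. So for $t\ge i$, the vector $\beta_t$ is affine in $t$ on each residue class modulo $\pi$. Therefore the partial function $(t,x)\mapsto x_t$ is Presburger.

*Predicted runs are correct outside hyperplanes.* Choose $C'\ge C$ that bounds, over all classes and all $k$:

- $|\ell_k(\beta_t)|$ for all $t$, if the sequence is finite;
- $|\ell_k(\beta_t)|$ for $t<j$ and $|\ell_k(\beta_{t+\pi}-\beta_t)|$ for $t\ge i$, if it is infinite.

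Let $Y$ consist of $Y_0$, the integer points with $|\ell_k(x)|\le C'$ for some $k$, and, for each singular $f_\gamma$, the integer points of a rational hyperplane containing its image.

We show by induction on $t$ that if $x_0,\dots,x_t\notin Y$, then $\gamma_t$ is defined and $x_t\in X_{\gamma_t}$. It is defined because a finite sequence ends in $Y$. Let $\varepsilon$ be its $k$-th sign. If the sequence is finite or $t<j$, then
$$\varepsilon\ell_k(x_t)=\varepsilon\ell_k(A_tx)+\varepsilon\ell_k(\beta_t)>-C'.$$
Otherwise $\gamma_t=\gamma_{t-\pi}$, and the induction hypothesis gives
$$\varepsilon\ell_k(x_t)\ge\varepsilon\ell_k(x_{t-\pi})-C'>-C'.$$
In both cases, $x_t\notin Y$ forces $\varepsilon\ell_k(x_t)>C'\ge C$. Thus $x_t\in X_{\gamma_t}$, and $x_{t+1}=f(x_t)$.

The predicted and actual runs therefore agree up to and including their first visit to $Y$. So $E(x,y)$ holds exactly when $y=x$, or when $x\notin Y$ and some $n$ satisfies $x_n=y$ and $x_t\notin Y$ for all $t<n$. This condition is Presburger. ∎

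### 4.3 Infinitely Many Matrices

Throughout this subsection, assume that $G$ is infinite and that $Z$ has density zero. Formulas are over $(\mathbb Z,+,<,R)$.

For a thick word, list the distinct matrices among $A_0,\dots,A_L$ in order of first occurrence. These lists form a tree under extension. The tree is infinite because $G$ is. It is finitely branching because each new entry is some $M_\gamma$ times an earlier entry. By König's lemma, it has an infinite branch $B_0=I,B_1,B_2,\dots$

Choose a standard basis vector $e$ such that the vectors $v_i=B_ie$ take infinitely many values. Let $p_i$ be the least common denominator of the coordinates of $v_0,\dots,v_i$. Since each $mM_\gamma$ is an integer matrix,
$$p_0=1,\qquad p_i\mid p_{i+1},\qquad p_{i+1}\mid mp_i.\tag{4}$$

The next lemma recovers the maps $u\mapsto uv_i$ by comparing runs. Its formulas are fixed, and only their parameters depend on $n$ and $U$.

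**Lemma 2 (Comparison of Runs).** There are formulas $\mathit{Idx}(y)$ and $\mathit{Mul}(y,u,z)$ such that, for all $n,U\in\mathbb N$, some values of their parameters give the following.

1. $\mathit{Idx}$ defines a set of $n+1$ points $y_0,\dots,y_n$, and $R(y_i,y_j)$ holds exactly when $i\le j$.
2. $\mathit{Mul}(y_i,u,z)$ holds exactly when $0\le u\le U$, $p_i\mid u$ and $z=uv_i$.

*Proof.* Take a thick word of length $L$ whose list is $B_0,\dots,B_n$. Let $\tau_i$ be the first $t$ with $A_t=B_i$. By truncating the word, assume $\tau_n=L$. Take points $\hat x_t$ as in (T2), and an integer $D$ that bounds all $\|\hat x_t-\hat x_{t'}\|$ and all $mU\|v_i\|$.

*A reference run.* We choose $\xi\in\mathbb Z^d$, with $B_i\xi\in m\mathbb Z^d$ for all $i\le n$, such that the points $x_t=\hat x_t+A_t\xi$ satisfy:

- (a) for $t<L$, every point within distance $D$ of $x_t$ satisfies the inequalities of $X_{\gamma_t}$;
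- (b) $\|x_t-x_{t'}\|>2D$ whenever $A_t\ne A_{t'}$;
- (c) $x_{\tau_i}+muv_i\notin Z$ for all $i\le n$ and all integers $0\le u\le U$.

To find $\xi$, note that (T1) defines a nonempty open cone. It remains nonempty and open after removing the kernels of the matrices $B_i-B_j$ for $i\ne j$. Take a closed cone with nonempty interior whose nonzero points all lie in what remains. Conditions (a) and (b) hold for all sufficiently large $\xi$ in this closed cone.

The requirement $B_i\xi\in m\mathbb Z^d$ defines a lattice of finite index, so the candidates do not have density zero. Condition (c) excludes only a set of density zero, since it concerns finitely many invertible affine functions of $\xi$. A suitable $\xi$ therefore exists.

By (a) and the residues, $x_t=f^t(x_0)$ for $t\le L$. Put $y_i=x_{\tau_i}$.

*Indices.* Call $y'$ *near* $y$ if $\|y'-y\|\le D$. Define
$$\mathit{First}(a,y,y')\triangleq R(a,y')\land y'\text{ near }y\land\forall y''.\,\bigl(R(a,y'')\land R(y'',y')\land y''\text{ near }y\Rightarrow y''=y'\bigr).$$
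Suppose $y^*$ is the first point near $y$ on the run from $a$. Then $\mathit{First}(a,y,y')$ implies $y'=y^*$. Moreover, $\mathit{First}(a,y,y^*)$ holds if $y^*\notin Z$.

Set $\mathit{Idx}(y)\triangleq R(y,x_L)\land\mathit{First}(x_0,y,y)$. Since $x_L\notin Z$, the points on the run from $x_0$ that reach $x_L$ are $x_0,\dots,x_L$. Two of them, $x_t$ and $x_{t'}$, are near exactly when $A_t=A_{t'}$. As no $y_i$ lies in $Z$, claim 1 follows.

*Perturbed runs.* Let $0\le u\le U$, and assume that $i=0$ or $p_{i-1}\mid u$. For $t<\tau_i$, the vector $muA_te$ lies in $m\mathbb Z^d$ and has norm at most $D$. By (a) and induction,
$$f^t(x_0+mue)=x_t+muA_te\qquad(t\le\tau_i).$$
By (b), none of these points with $t<\tau_i$ is near $y_i$, while the last one is. With (c), this gives
$$\mathit{First}(x_0+mue,\,y_i,\,y')\iff y'=y_i+muv_i.\tag{5}$$

Let $\mathit{Mul}(y,u,z)$ be the conjunction of $0\le u\le U$, $\mathit{First}(x_0+mue,y,y+mz)$, and
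$$\forall y'.\ \mathit{Idx}(y')\land R(y',y)\Rightarrow\exists z'.\ \mathit{First}(x_0+mue,y',y'+mz').$$
If $p_i\mid u$, then (5) applies to every index up to $i$, and $\mathit{Mul}(y_i,u,z)$ says $z=uv_i$. Otherwise, let $j\le i$ be least with $uv_j\notin\mathbb Z^d$. Then (5) applies to $j$, and shows that the last conjunct fails at $y'=y_j$. This proves claim 2. ∎

**Lemma 3 (Coding of Finite Sets).** There is a formula $\mathit{In}(s;\bar w)$ such that every finite $S\subseteq\mathbb N$ equals $\{s:\mathit{In}(s;\bar w)\}$ for some parameters $\bar w$.

*Proof.* Fix $N\ge1$ with $S\subseteq[0,N]$. The formula has $N$ as a parameter and requires $0\le s\le N$. The construction uses finitely many indices and numbers. At its end, we choose $n$, and then $U$, large enough in Lemma 2. By claim 1 of that lemma, formulas can quantify over indices $i\le n$ and compare them.

*A chain of moduli.* There are two cases. Which one applies does not depend on $S$.

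- **Case A: the $p_i$ are bounded.** Let $p$ be their eventual value, and let $\lambda_i$ be the sum of the absolute values of the coordinates of $pv_i$. These positive integers are unbounded. The formula $\mathit{Mul}(y_i,pu,z)$ lets us define $(i,u)\mapsto\lambda_iu$ for $u\le U/p$. Put $q_i=\operatorname{lcm}(\lambda_0,\dots,\lambda_i)$.
- **Case B: the $p_i$ are unbounded.** Put $q_i=p_i$.

In both cases, $q_0\mid q_1\mid\cdots$ is unbounded, and a fixed formula expresses $q_i\mid u$ on an arbitrarily long initial range of $u$. In Case A, it says that $\lambda_j\mid u$ for all $j\le i$. We can therefore define $q_i$, as the least positive such $u$, and also $u\bmod q_i$. Call the values $q_i$ *moduli*.

*Tables.* Let $\Pi_1<\dots<\Pi_{h+1}$ be moduli. The single parameter $w=\sum_k\Pi_k$ defines this set. Indeed, distinct moduli differ by a factor of at least two, so for every modulus $q$,
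$$w\bmod q=\sum_{\Pi_k<q}\Pi_k.$$
Thus $q$ is one of the $\Pi_k$ exactly when $w$ has different remainders modulo $q$ and modulo the next larger modulus.

A *column* is a sequence $a_1,\dots,a_h$ with $\Pi_k\mid a_k$ and $0\le a_k<\Pi_{k+1}$. Since $a_k\le\Pi_{k+1}-\Pi_k$, we have $a_1+\dots+a_k<\Pi_{k+1}$. So the single parameter $a=\sum_ka_k$ defines the column:
$$a_k=(a\bmod\Pi_{k+1})-(a\bmod\Pi_k).$$

A fixed formula can therefore read a table with a fixed number of columns and any number of rows, where row $k$ is named by $\Pi_k$. The entries of row $k$ may be arbitrary multiples of $\Pi_k$, because we can choose $\Pi_{k+1}$ afterwards. Negative entries are stored as differences of two columns.

*Coding in Case A.* Write $S=\{s_1,\dots,s_h\}$. Let $\lambda(k)$ be the least $\lambda_i\ge\Pi_k$. In row $k$, store a multiple $a_k$ of $\Pi_k$ from the interval $[s_k\lambda(k),(s_k+1)\lambda(k))$, which is long enough to contain one. Then
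$$s\in S\iff\exists k.\ s\lambda(k)\le a_k<(s+1)\lambda(k).$$
The right side is definable, since multiplication by the $\lambda_i$ is.

*Coding in Case B.* Choose $n_0$ with $p_{n_0}>N$, and let $J=\{1\le j\le n_0:p_j>p_{j-1}\}$. A number $s\le N$ is determined by its digits
$$\delta_j(s)=\frac{(s\bmod p_j)-(s\bmod p_{j-1})}{p_{j-1}}\qquad(j\in J).$$
By (4), each digit is less than $m$. For each constant $\delta<m$, the relation $\delta_j(s)=\delta$ between $j$ and $s$ is definable.

For each $s\in S$, create a block of consecutive rows, one for each $j\in J$. If row $k$ belongs to $(s,j)$, store in it:

- the number $u_k=\Pi_kp_{n_0}$ and the vector $z_k=u_kv_j$;
- the number $\delta_j(s)\Pi_k$;
- a flag, equal to $\Pi_k$ if the row begins a block and to $0$ otherwise.

All entries are multiples of $\Pi_k$. For $j\in J$, the vector $v_j$ differs from all earlier ones, because it increases the common denominator. Hence $j$ is recovered from the row as the least index satisfying $\mathit{Mul}(y_j,u_k,z_k)$. The digit is recovered by a disjunction over $m$ values.

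Now $s\in S$ exactly when there is a block in which every row gives the correct digit of $s$ at that row's index. This is a fixed first-order condition. ∎

### 4.4 The Dichotomy

**Theorem 1 (Dichotomy).** Let $f:\mathbb Z^d\to\mathbb Z^d$ be Presburger. Assume that

1. $f$ has no cycle of length greater than one, or
2. $d=1$ and the points on such cycles have density zero.

Then the reachability relation $R$ of $f$ either is Presburger or defines multiplication.

*Proof.* We use induction on $d$.

Suppose that $G$ is infinite. For $a\ge1$ and $b\ge0$, we have $a\mid b$ exactly when some set $S$ contains $0$ and $b$, contains none of $1,\dots,a-1$, and satisfies
$$s\in S\iff s+a\in S\qquad(0\le s\le b-a).$$
If such a set exists, a finite one does. By Lemma 3, we can replace the quantifier over $S$ by quantifiers over $\bar w$. Divisibility is therefore definable. It defines squaring through $\operatorname{lcm}(a,a+1)=a^2+a$, and squaring defines multiplication through $2ab=(a+b)^2-a^2-b^2$.

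Suppose that $G$ is finite, and take $Y$ and $E$ from Lemma 1. Splitting a run at its first and last visits to $Y$ before its endpoint gives
$$R(x,z)\iff E(x,z)\ \lor\ \exists y,y'\in Y.\ E(x,y)\land R(y,y')\land E(f(y'),z).$$
Thus $R$ is Presburger if $R\cap Y^2$ is. If $R\cap Y^2$ defines multiplication, so does $R$. For $d=1$, the set $Y$ is finite and we are done.

Let $d\ge2$. For $y\in Y$, let $g(y)$ be the unique $y'\in Y$ with $E(f(y),y')$ if there is one, and let $g(y)=y$ otherwise. This first-return map is Presburger. Its reachability relation is $R\cap Y^2$, and it has no cycle of length greater than one.

Number the hyperplanes of $Y$ from $0$ to $h-1$. On each, forgetting a suitable coordinate is injective. For $y\in Y$, take the first hyperplane $i$ containing it, forget that coordinate, and replace the first remaining coordinate $a$ by $ha+i$. This is a Presburger injection $Y\to\mathbb Z^{d-1}$. Transport $g$ along it and extend by the identity. The induction hypothesis now shows that $R\cap Y^2$ is Presburger or defines multiplication. ∎

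For loop summaries, no assumption on cycles is needed.

**Corollary 1 (Summaries).** The summary of every linear loop either is Presburger or defines multiplication.

*Proof.* Extend the body's function $f$ by the identity outside $\mathbb N^d$. The map $(n,x)\mapsto(n+1,f(x))$ has no cycles. Its reachability relation and $F$ are definable from each other over $(\mathbb Z,+,<)$. Apply Theorem 1. ∎

**Example 2.** Let $f$ be the Collatz map computed by `b3`, extended by the identity to negative numbers. The parities of its first $k$ iterates correspond bijectively to the residues modulo $2^k$ [25]. On a class with $j$ odd steps, $f^k$ has slope $3^j/2^k$. Since $\sqrt3<2$, for any $\eta>0$ and large $k$ this slope is at most $\eta$ on all but a fraction $\eta$ of the classes. As $f^k$ is injective on periodic points, at most $2\eta X+O(1)$ of them lie in $[0,X]$. So $Z$ has density zero.

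Repeated halving makes $G$ infinite. By the first case of the proof of Theorem 1, Collatz reachability defines multiplication. This special case was proved in [20]. ∎

**Remark 1.** The dichotomy fails for transitive closures of arbitrary Presburger relations. On $\mathbb N^2\setminus\{0\}$, link $(a,b)$ with $(2a+b,a+b)$ in both directions. Also link any two points with $a\ge2b$, and any two with $a\le b$. Each link preserves the sign of $a-\varphi b$, where $\varphi$ is the golden ratio. A point with $b<a<2b$ is linked to $(a-b,2b-a)$, which has a smaller coordinate sum. So the closure relates exactly the points of equal sign. It is not Presburger, yet its theory with addition is decidable [16].

## 5 Verification of Relational Properties

We can now answer the first question of the introduction.

**Theorem 2 (Power of the Relational VCGen).** For a linear loop $c$, with verification conditions as in Definition 3, the following are equivalent.

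1. The summary of $c$ is Presburger.
2. Every valid linear relational property of $c$, of any arity, is proved by Presburger invariants.
3. Determinism of $c$ is proved by invariants definable in some expansion of $(\mathbb N,+)$ that does not define multiplication.
4. The set of true first-order relational properties of $c$ is decidable.
5. That set is recursively enumerable.

*Proof.* For 1 ⇒ 2, take $I_j(t,x)\triangleq F(t,x)=F(s_j)$. Condition (1) is immediate, (2) follows from $F(t+1,x)=F(t,f(x))$, and (3) states that the property is valid. The implication 2 ⇒ 3 is immediate.

For 3 ⇒ 1, fix $s_1=s_2=s$. Conditions (1) and (2) give $I_1(0,F(s))$. Conversely, suppose $I_1(0,y_1)$. Then $H_2$ holds, so the same conditions give $I_2(0,F(s))$, and (3) gives $y_1=F(s)$. Thus $I_1$ defines the graph of $F$. Hence $F$ does not define multiplication, and it is Presburger by Corollary 1.

Decidability of Presburger arithmetic gives 1 ⇒ 4, and 4 ⇒ 5 is immediate. Finally, 5 implies that $F$ does not define multiplication, so Corollary 1 gives 1. ∎

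Item 3 covers every expansion of linear arithmetic with a decidable first-order theory. None of them lets the VCGen prove determinism for a single additional linear loop. Item 5 concerns all methods: outside the Presburger case, no sound effective proof system proves all true first-order relational properties of the loop.

**Remark 2.** Two features of these statements are necessary.

- *The initial state is arbitrary.* Iterating $x:=2x$ from the fixed value $1$ computes $2^n$, whose theory with addition is decidable [23]. A recursive procedure that sets $x:=1$ in its base case computes the same function. Corollary 1 therefore does not extend to input–output functions of recursive procedures.
- *Items 4 and 5 allow quantifier alternation.* The body `if x+1 < y then x := x+1 else x := 0` has a summary that defines divisibility, so it is not Presburger. But the summary is existentially definable from addition and divisibility, whose existential theory is decidable [19]. The linear relational properties of this loop are thus decidable.

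## 6 Verification Without Auxiliary Code

We turn to the second question, and allow much stronger reasoning than Definition 3.

**Definition 5 (Theory of a Loop).** The theory $T(c)$ has the symbols $0,1,+,<,F$. Its axioms are those of Presburger arithmetic, induction for all formulas of this language, and
$$F(0,x)=x,\qquad F(n+1,x)=f(F(n,x)).$$
*Auxiliary code* is a finite sequence $\mathcal A$ of further counted loops, whose loop-free bodies may use the summaries of $c$ and of earlier auxiliary loops. The theory $T(c,\mathcal A)$ adds a summary symbol and the two equations for each of them, and extends induction to the new language.

Lemmas in $T(c)$ may compare any number of runs of $c$, at unrelated iterations, under any quantifiers. This includes arguments by linear coupling invariants, which are inductions on the number of steps of the coupled runs. Auxiliary code can compute every primitive recursive function.

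### 6.1 One Lemma Suffices

**Theorem 3 (Elimination of Auxiliary Code).** Every linear loop $c$ has a true first-order relational property $\Lambda_c$ such that, for all auxiliary code $\mathcal A$ and every first-order relational property $\theta$ of $c$,
$$T(c,\mathcal A)+\Lambda_c\vdash\theta\quad\Longrightarrow\quad T(c)+\Lambda_c\vdash\theta.$$

*Proof.* Suppose that $F$ is Presburger. Its defining formula satisfies the two equations for $F$, provably in Presburger arithmetic, which is complete. By induction, $T(c)$ proves that $F$ agrees with this formula. Hence $T(c)$ proves all true first-order relational properties of $c$. As $T(c,\mathcal A)$ is sound, we can take $\Lambda_c$ to be $0=0$.

Otherwise, Corollary 1 gives a formula $\mu(a,b,z)$ over $(\mathbb N,+,F)$ that defines multiplication. Let $\Lambda_c$ say that $\mu$ is the graph of a total operation with $a\cdot0=0$ and $a\cdot(b+1)=a\cdot b+a$. Then $T(c)+\Lambda_c$ contains Peano arithmetic, with induction also for formulas that mention $F$.

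In such a theory, Gödel's coding of sequences defines the iteration of any provably total definable function. The iteration is provably total and provably satisfies its two equations [15]. Define the summaries of $\mathcal A$ in this way, one after another. Substituting these definitions turns every axiom of $T(c,\mathcal A)$ into a theorem of $T(c)+\Lambda_c$, and leaves $\theta$ unchanged. ∎

### 6.2 The Lemma Cannot Be Omitted

We need a loop that simulates a machine, but whose whole summary becomes Presburger if the machine halts. We use Hooper's idea of repeatedly restarting a simulation inside itself [17, 18].

Let $M$ be a deterministic two-stack machine, started in state $q_0$ with empty stacks. A marker $\bot$ indicates an empty stack. In a non-halting state, $M$ has one transition for each pair of top symbols, which pushes or pops a symbol other than $\bot$. Let $h\in\mathbb N\cup\{\infty\}$ be its halting time.

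Besides the stacks of $M$, we use two stacks, `left` and `right`, over $\{0,\#\}$.

```
Test:    push # on right; swap left, right; push ⊥ on M's stacks;
         Sim(q0);
         pop ⊥ from M's stacks; swap left, right;
         pop # from right; check that the top of right is 0

Sim(q):  if q is halting then stop;
         if the top of right is # then return;
         Test;
         pop 0 from right; push 0 on left;
         perform M's transition δ from q, reaching q';
         Sim(q');
         undo δ; pop 0 from left; push 0 on right;
         Test
```

A fifth stack holds return addresses and the local values $q,\delta$. All alphabets are finite. We encode each stack by the digits of a natural number, with its top at the least significant digit, so that $0$ encodes an infinite stack of zeros. Stack operations are then multiplication, division and remainder by constants.

Executing one instruction is therefore a linear command, with a program counter $pc$. Calls and returns are separate instructions. Stopping sets $pc$ to $0$, after which the state does not change. The program also stops on a failed pop or check, an invalid control value, or a return address that does not follow a call of the returning procedure.

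Let $c_M$ be the linear loop with this body. Let $x_{\rm init}$ be the state at the entry of `Test` with all stacks equal to $0$.

**Lemma 4 (Uniform Stopping).** If $M$ does not halt, the run from $x_{\rm init}$ never stops. If $M$ halts, there is a $K$ such that the run from every state stops within $K$ steps. Peano arithmetic proves both implications.

*Proof.* Let $\alpha$ and $\rho$ count the zeros above the topmost $\#$ of `left` and `right`, with value $\infty$ if there is no $\#$. The *size* of a call of `Test` is the value of $\alpha$ at its entry.

Consider a call of size $n$. At depth $i$ of its recursion in `Sim`, we have $\alpha=i$ and $\rho=n-i$, and $M$ has been simulated for $i$ steps above the new markers. The nested calls of `Test` have sizes $i<\min(n,h)$ and begin with $0$ on top of `right`. Induction on finite sizes gives the first statement below, and the other two follow from it.

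- If $n<h$, the call reaches its final check with all stacks restored, in a time bounded in terms of $n$.
- If $h$ is finite and $n\ge h$, the program stops in a time bounded in terms of $h$.
- If $n=h=\infty$, the call runs forever and contains complete calls of every finite size.

The last statement proves the first implication.

Now let $h$ be finite, and start in any state. Treat each call of `Test` made during the run as a single step. It takes bounded time, and if the run continues past it, then it has size less than $h$ and leaves the stacks unchanged. Among the remaining steps, an *exit* is a successful complete execution of the last two lines of `Test`.

Before the first exit, and between successive exits, all calls of `Sim` precede all returns from it. Each recursive call is preceded by an increase of $\alpha$ by one. It is followed by `Test` unless it returns or stops at once. Each return into `Sim` is followed by a decrease of $\alpha$ by one and by `Test`. All these tests must have size less than $h$. So the run stops or reaches its next exit within $O(h+1)$ steps.

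An exit requires $\alpha=0$. Afterwards, $\alpha$ equals the previous value of $\rho$, and $\rho\ge1$. Between exits, $\alpha+\rho$ is preserved. Hence $\alpha>h$ after $h+2$ exits.

Control then returns into `Sim`, after one of its two calls of `Test`. Within a bounded number of steps, the program stops, or calls `Test` with $\alpha$ changed by at most one, or attempts another exit. Such a call has size at least $h$, and such an exit fails because $\alpha>0$. In every case, the program stops within a time that depends only on $h$.

The argument uses only induction on arithmetical statements about finite runs, so it can be carried out in Peano arithmetic. ∎

Let $\mathit{mult}$ be the auxiliary loop with body `b2` from Example 1.

**Theorem 4 (Necessity of Auxiliary Code).** There is a linear loop $c$ such that the Hoare triple
$$\{x=x_{\rm init}\}\ c\ \{pc\ne0\}$$
is provable in $T(c,\mathit{mult})$ but not in $T(c)$.

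*Proof.* Let $\theta$ say that $pc\ne0$ in $F(n,x_{\rm init})$ for all $n$. By Kleene's recursion theorem, there is a machine $M$ that constructs $c=c_M$, searches for a proof of $\theta$ in $T(c)$, and halts exactly when it finds one. Peano arithmetic (PA) verifies this description of $M$.

We use the standard fact that PA formalizes Presburger's quantifier elimination. It thereby has a truth predicate for Presburger formulas that provably satisfies Tarski's clauses. By induction, PA proves that all theorems of Presburger arithmetic are true under this predicate.

Reason in PA, and suppose that $M$ halts. Then $T(c)$ proves $\theta$. By Lemma 4, every run stops within some number $K$ of steps. So $y=F(n,x)$ is defined by the Presburger formula
$$\bigvee_{i<K}\bigl(n=i\land y=f^i(x)\bigr)\ \lor\ \bigl(n\ge K\land y=f^K(x)\bigr).$$
Substituting this formula for $F$ turns every axiom of $T(c)$ into a true Presburger sentence. The translation of $\theta$ is therefore true. This contradicts the fact that the run from $x_{\rm init}$ has stopped after $K$ steps.

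Thus PA proves that $M$ does not halt. By Lemma 4, it proves the arithmetical form of $\theta$. The theory $T(c,\mathit{mult})$ contains PA, and proves by induction that $F$ agrees with its arithmetical definition. Hence it proves $\theta$.

Since PA is sound, $M$ does not halt. So $T(c)$ does not prove $\theta$. ∎

**Corollary 2.** It is undecidable whether a given linear loop has a Presburger summary.

*Proof.* If $M$ halts, the formula above defines the summary of $c_M$. Suppose that $M$ does not halt and that the summary is Presburger. Then the sequence of values of $pc$ from $x_{\rm init}$ is eventually periodic. The call depth after $n$ steps is therefore $\kappa n+O(1)$ for some $\kappa\ge0$, so it cannot fall by arbitrarily large amounts. But the run contains complete calls of `Test` of every size $i$, and each descends at least $i$ levels before returning. Hence the summary is Presburger exactly when $M$ halts. ∎

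## 7 Related Work

**Relational Property Verification.** Blatter et al. prove their VCGen sound in Coq [4], and later extend it so that relational properties can serve as hypotheses [5]. Terauchi and Aiken [24] observed that self-composition can require difficult functional invariants for simple relational properties. The step from determinism to the summary in Theorem 2 is that observation. The new point is that every non-Presburger summary of a linear loop has the full expressive power of arithmetic.

Cook's completeness theorem [10] assumes an expressive assertion language. Alignment completeness [21] compares relational logics with product constructions, which have also been developed for recursive programs [8]. The logic of [12] combines properties of different arities. Theorems 3 and 4 concern a broader kind of transformation, which may introduce entirely new loops. They do not contradict results that eliminate products of the given code.

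**Definability of Iteration.** Boigelot [6] studies when iterating one affine map preserves definability in Presburger arithmetic or by automata. Presburger summaries are known for affine maps with a finite matrix monoid [13] and for octagonal relations [7]. Lemma 1 builds on the finite monoid idea, which we combine with first-return maps to handle arbitrary branching.

The closest negative results concern Collatz maps. Dhiman and Pandey [11] show that reachability for a family of such maps is not definable in a corresponding Büchi arithmetic. The preprint [20] defines multiplication from Collatz reachability, and asks which other piecewise affine maps have an undecidable reachability theory. For the theory with addition, Theorem 1 answers this for all Presburger maps without nontrivial cycles, in every dimension. Corollary 1 answers it for all loop bodies when the number of steps is visible.

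Undecidability alone does not imply that multiplication is definable [22]. Glivický and Pudlák [14] obtain a segment of multiplication from two specially constructed scalars, whereas Lemma 3 must work with whatever linear maps the loop supplies. The passage from finite sets to divisibility and multiplication is classical; see [3]. The self-restarting simulation comes from Hooper [17] and Kari and Ollinger [18], and the diagonal argument of Theorem 4 follows Gödel.

## 8 Conclusion

Deterministic linear loops, considered on all initial states, fall into two classes. In the first, a VCGen with linear invariants over current and initial values proves every valid linear relational property. In the second, the loop's own runs define multiplication. This rules out decidable first-order invariant languages for that VCGen. It also lets the loop replace any auxiliary loops, once a single true lemma is accepted. For some loops, that lemma cannot be proved by induction over their own runs.

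Our proofs have not been mechanized. We also leave two questions open. Does Corollary 1 hold for nondeterministic bodies, given that the example of Remark 1 does not record the number of steps? And does one quantifier alternation already give undecidability for every loop in the second class?
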